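\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{center}\bfseries
Diminishing returns and false elbows in non-negative matrix factorization\\ based on generalized dual divergence
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
The rank of a non-negative matrix factorization is often chosen where one more component explains little further variation. We ask whether this implies that several more components would also explain little. For the generalized dual Kullback-Leibler divergence of order $\alpha$, the implication holds at every rank, with constants independent of the data and its dimensions, if and only if $\alpha\le0$. For each $\alpha>0$, which includes the Poisson, gamma and inverse Gaussian models, the optimal error can be arbitrarily flat from rank $2m+1$ to rank $2m+2^m$ and vanish at the next rank. For every $\alpha$, each finite sequence that decreases strictly to zero is, up to scale, exactly the tail of an error curve. The rank at which that tail begins can be bounded in terms of its length if and only if $\alpha>0$.

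\section{Generalized dual divergence and explained variation}
For $\alpha\in\R$, $v>0$ and $x\ge0$, the {\it generalized dual Kullback-Leibler} ($KL$) {\it divergence} of order $\alpha$ is
\begin{equation}
d(x\|v)=\int_v^x(x-u)u^{-\alpha}\,du=\frac{x^{2-\alpha}-(2-\alpha)xv^{1-\alpha}+(1-\alpha)v^{2-\alpha}}{(1-\alpha)(2-\alpha)},
\end{equation}
where the last expression is read as a limit for $\alpha=1,2$. Its second derivative in $x$ is $x^{-\alpha}$, so it is convex in $x$ for every $\alpha$. The orders $0,1,2,3$ correspond to the Gaussian, Poisson, gamma and inverse Gaussian models. For matrices we write $D(X\|V)=\sum_{ij}d(X_{ij}\|V_{ij})$, or $D(X)$ when $V$ is understood.

Devarajan (2019) based a family of algorithms for non-negative matrix factorization (NMF) on this divergence and measured the fit by the proportion of explained variation. Let $V$ be a non-constant $p\times n$ matrix with positive entries, and let $\bar V$ be the constant matrix with the same grand mean. At rank $r\ge1$, the optimal error and the explained variation are
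\begin{equation}\label{eq:R2}
e_r=e_r(V)=\min_{W\in\R_+^{p\times r},\ H\in\R_+^{r\times n}}D(WH\|V),\qquad R^2_r=1-\frac{e_r}{D(\bar V\|V)}.
\end{equation}
The products $WH$ are the matrices of {\it non-negative rank} at most $r$. The columns of $W$ may be scaled to have sum one, and $d(x\|v)\to\infty$ as $x\to\infty$, locally uniformly in $v$. Hence the minimum is attained and is continuous in $V$. For $\alpha=0$ this remains true when $V$ has zero entries. Throughout, ``positive'' means entrywise positive.

\section{Motivating the study of the $R^2$ curve}
A common way to select the rank is to look for an elbow in the plot of $e_r$ or $R^2_r$ against $r$. The rule goes back to Cattell (1966), and Tunnell et al.\ (2024) compare it with other rules for NMF. In principal component analysis the successive gains are squared singular values (Eckart \& Young, 1936). They therefore decrease, and
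\begin{equation}\label{eq:law}
R^2_k-R^2_r\le C\,(R^2_{r+1}-R^2_r)\qquad(k>r)
\end{equation}
holds with $C=k-r$. This inequality justifies stopping at the first small gain. Does it hold for (\ref{eq:R2}), with some $C$ that depends only on $\alpha$, $r$ and $k$? More generally, what shapes can the $R^2$ curve have?

The closest results that we know concern greedy optimization. Das \& Kempe (2011) introduced the submodularity ratio to study $R^2$ in subset regression. Shalev-Shwartz et al.\ (2011), Khanna et al.\ (2017) and Axiotis \& Sviridenko (2021) bounded the progress of rank-one updates for convex matrix losses. In particular, Khanna et al.\ obtain an inequality of type (\ref{eq:law}) whose constant involves a restricted condition number of the loss. These results allow factors of either sign. Moreover, when $\alpha\ne0$ the curvature $x^{-\alpha}$ admits no condition number independent of the data. Perry (2009) notes that an elbow can be statistically misplaced even in principal component analysis. That is a different issue, since the curve there still obeys (\ref{eq:law}).

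We show that the answer changes at the Gaussian model. Theorem 1 proves (\ref{eq:law}) for all $\alpha\le0$, with non-negative factors and no condition number. Theorem 2 shows that for every $\alpha>0$ it fails already at $(r,k)=(3,5)$, and that a plateau can be exponentially longer than the rank at which it starts. Theorem 3 realizes every strictly decreasing tail, in the spirit of the theorem of Greenbaum et al.\ (1996) on GMRES. Theorem 4 gives a weaker inequality that survives for $\alpha>0$. All statements concern global minima, so random restarts do not remove the plateaus.

\section{Diminishing returns for $\alpha\le0$}
We split the passage from a rank $r$ fit to a rank $k$ fit into a bounded number of moves, each costing one component. Decomposition into sign-compatible extreme rays is a classical tool (Rockafellar, 1969; Graver, 1975). The point here is that the number of rays need not depend on $p$ or $n$.

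\begin{theorem}
Let $\alpha\le0$ and $1\le r<k$. Then (\ref{eq:law}) holds for every $V$ with
\[
C=C_\alpha(r,k)=(4r+4)^{1-\alpha}(r+k)^{2-\alpha}(3r+6)^{r+k}.
\]
For $\alpha=0$ it holds with $C=4^{r+k}$.
\end{theorem}
\begin{proof}
Put $\gamma=-\alpha$ and $\nu=r+k$, with the convention $0^0=1$. Let $X=WH$ and $Y=W'H'$ be optimal at ranks $r$ and $k$. For $x\ge0$ and $x+\delta\ge0$, Taylor's formula gives
\[
d(x+\delta\|v)=d(x\|v)+d'(x\|v)\delta+b(x,\delta),\qquad b(x,\delta)=\delta^2\int_0^1(1-u)(x+u\delta)^\gamma du .
\]
Since $x+u\delta\ge(x+|\delta|)/4$ for $\frac14\le u\le\frac12$, we have
\[
\tfrac18\,4^{-\gamma}\delta^2(x+|\delta|)^\gamma\le b(x,\delta)\le\tfrac12\,\delta^2(x+|\delta|)^\gamma .
\]
Let $A=[-W,\ W']$, and let $z_j\in\R^\nu_+$ be column $j$ of $H$ stacked on column $j$ of $H'$. Then $Az_j$ is column $j$ of $Y-X$. Define seminorms on $\R^\nu$ by
\[
N_0(z)=\Big(\sum_i|(Az)_i|^{2+\gamma}\Big)^{1/(2+\gamma)},\qquad N_a(z)=\Big(\sum_iW_{ia}^\gamma(Az)_i^2\Big)^{1/2}\quad(1\le a\le r).
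\]
Put $B_j(z)=\sum_ib(X_{ij},(Az)_i)$ and $Q_j(z)=N_0(z)^{2+\gamma}+\sum_{a=1}^rH_{aj}^\gamma N_a(z)^2$. Any $r+1$ non-negative numbers satisfy $(r+1)^{-1}\sum y_a^\gamma\le(\sum y_a)^\gamma\le(r+1)^\gamma\sum y_a^\gamma$. Hence, whenever $X_{\cdot j}+Az\ge0$,
\begin{equation}\label{eq:BQ}
\frac{Q_j(z)}{8\cdot4^\gamma(r+1)}\le B_j(z)\le\frac{(r+1)^\gamma}{2}\,Q_j(z).
\end{equation}

By Auerbach's lemma, applied modulo the kernel, each seminorm $N_a$ admits linear forms $\ell_{a1},\dots,\ell_{a\nu}$ with $\max_u|\ell_{au}|\le N_a\le\sum_u|\ell_{au}|$. Prescribing a weak sign for each of these forms divides $\R_+^\nu$ into pointed polyhedral cones. Every extreme ray of such a cone is cut out by $\nu-1$ independent forms, taken from the $\ell_{au}$ and the coordinates. The extreme rays of all the cones are therefore spanned by vectors $c_1,\dots,c_L\in\R^\nu_+$, where
\[
L\le\binom{(r+2)\nu}{\nu-1}\le(3r+6)^\nu .
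\]
Write $z_j=\sum_lt_{lj}c_l$ with $t_{lj}\ge0$, using only the rays of one cone that contains $z_j$. No form changes sign on that cone, so
\begin{equation}\label{eq:conf}
\sum_lN_a(t_{lj}c_l)\le\sum_u\sum_l|\ell_{au}(t_{lj}c_l)|=\sum_u|\ell_{au}(z_j)|\le\nu N_a(z_j).
\end{equation}

Split $c_l=(c_l^{(1)},c_l^{(2)})\in\R^r_+\times\R^k_+$ and put $t_l=(t_{lj})_j$. For $0<\tau\le1$ set
\[
X_l=X+\tau Ac_lt_l^T=W\big(H-\tau c_l^{(1)}t_l^T\big)+\tau\big(W'c_l^{(2)}\big)t_l^T .
\]
Since $t_{lj}c_l\le z_j$, the matrix $X_l$ has non-negative rank at most $r+1$. By (\ref{eq:BQ}) and (\ref{eq:conf}),
\begin{equation}\label{eq:K}
\sum_lB_j(\tau t_{lj}c_l)\le\tau^2KB_j(z_j),\qquad K=(4r+4)^{1+\gamma}\nu^{2+\gamma}.
\end{equation}
Taking $\tau=1/K$, we obtain
\[
L(e_{r+1}-e_r)\le\sum_l\{D(X_l)-D(X)\}\le\tau\Big\{\langle\nabla D(X),Y-X\rangle+\sum_jB_j(z_j)\Big\}=\frac{e_k-e_r}{K}.
\]
This is (\ref{eq:law}) with $C=KL$.

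For $\alpha=0$ we have $B_j(z)=\frac12|Az|^2$. In place of the $\ell_{au}$, use the coordinates of $Az$ in an orthonormal basis of the range of $A$. Then $L\le\binom{2\nu}{\nu-1}\le4^\nu$. For fixed $j$ the vectors $t_{lj}Ac_l$ have non-negative inner products, so (\ref{eq:K}) holds with $K=1$.
\end{proof}

\section{False elbows for $\alpha>0$}
\begin{theorem}
Let $\alpha>0$, $m\ge1$ and $0<\eta<1$. Put $r=2m+1$ and $k=r+2^m$. There is a positive matrix $V$ with
\[
e_r\le\eta\,e_{r-1},\qquad e_{k-1}\ge(1-\eta)\,e_r>0,\qquad e_k=0 .
\]
In particular, no finite $C$ makes (\ref{eq:law}) true for all $V$ when $(r,k)=(3,5)$.
\end{theorem}
The proof passes to a weighted least squares problem. We then show that two more components in the matrix that generates the weights double the length of a plateau.

\subsection{Reduction to weighted least squares}
For a real matrix $Z$ and weights $\Omega\ge0$ of the same size, let
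\[
E_t(Z,\Omega)=\inf_{\rank T\le t}\ \sum_{ij}\Omega_{ij}(Z_{ij}-T_{ij})^2 .
\]
The square root of $E_t$ is a distance to a set, so it is $1$-Lipschitz in $Z$ for the weighted seminorm. We say that $\Omega$ has {\it order $q$} if $\Omega_{ij}=(WH)_{ij}^{-\alpha}$ for positive matrices $W,H$ with inner dimension $q$. Approximating a non-Gaussian loss by weighted squares is a familiar device (Srebro \& Jaakkola, 2003). We need a version that keeps track of the rank.

\begin{lemma}
Let $\alpha\in\R$ and $\eta>0$, let $\Omega$ have order $q\ge2$, and let $\mathcal Z$ be a compact set of matrices of rank at most $s$. There are $\lambda>0$ and a continuous map $Z\mapsto V$ from $\mathcal Z$ to positive matrices such that
\[
e_{q-1}(V)\ge\lambda/\eta,\qquad e_{q+s}(V)=0,\qquad|\lambda^{-1}e_{q+t}(V)-E_t(Z,\Omega)|\le\eta\quad(0\le t\le s).
\]
\end{lemma}
\begin{proof}
Repeating every row and column $q$ times preserves the order and multiplies each $E_t$ by $q^2$. A small perturbation of $W$ and $H$ then makes $X=WH$ have rank $q$, and changes each $E_t$ by a factor arbitrarily close to one. So we may assume $\rank X=q$. Put
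\[
\hat X=\begin{pmatrix}X&X\\X&X\end{pmatrix},\qquad\check Z=\begin{pmatrix}Z&-Z\\-Z&Z\end{pmatrix},\qquad V=\hat X+\epsilon\check Z,\qquad\lambda=2\epsilon^2 .
\]
By compactness, it suffices to show that $e_{q+t}(V)/\lambda\to E_t(Z_0,\Omega)$ along any sequence with $\epsilon\to0$ and $Z\to Z_0$, and that the other two claims hold eventually along it. For bounded $\Delta$,
\begin{equation}\label{eq:quad}
D(\hat X+\epsilon\Delta\|V)=\frac{\epsilon^2}{2}\sum_{ij}\hat X_{ij}^{-\alpha}(\Delta_{ij}-\check Z_{ij})^2+O(\epsilon^3).
\end{equation}

For the upper bound, let $\rank T\le t$ and write $\check T=AB$ with inner dimension $t$. Let $wh^T$ be one of the $q$ positive rank-one terms of $\hat X$. Choose the vertices $v_0,\dots,v_t\in\R^t$ of a regular simplex with $\sum v_l=0$ and $\sum v_lv_l^T=(t+1)I$. Then
\[
wh^T+\epsilon AB=\frac1{t+1}\sum_{l=0}^t(w+\sqrt\epsilon\,Av_l)(h+\sqrt\epsilon\,B^Tv_l)^T .
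\]
Thus $\hat X+\epsilon\check T$ has non-negative rank at most $q+t$ for small $\epsilon$, and (\ref{eq:quad}) gives the upper bound. Taking $T=Z$, with bounded factors $A$ and $B$, gives $e_{q+s}(V)=0$.

For the lower bound, note that an optimal fit at rank $q+t$ has error $O(\epsilon^2)$. The function $d(x\|v)$ is comparable to $(x-v)^2$ near $v$ and increases as $x$ moves away from $v$. So the fit equals $\hat X+\epsilon\Delta$ with $\Delta$ bounded, and we may assume $\Delta\to\Delta_0$. Choose bases in which $\hat X=\diag(I_q,0)$. The Schur complement of the leading block of the fit is $\epsilon\Delta_{22}+O(\epsilon^2)$, and it has rank at most $t$. Hence $\Delta_0$, as a bilinear form on the left and right kernels of $\hat X$, has rank at most $t$. These kernels contain all vectors $(x,-x)$, so
\[
T=\tfrac14\,[I,\ -I]\,\Delta_0\,[I,\ -I]^T
\]
has rank at most $t$. By the Cauchy-Schwarz inequality, the four entries of $\Delta_0-\check Z_0$ that correspond to $(i,j)$ have sum of squares at least $4(T-Z_0)_{ij}^2$. The lower bound follows from (\ref{eq:quad}).

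Finally, matrices of rank less than $q$ stay away from $\hat X$. So $e_{q-1}(V)$ is bounded away from zero, while $\lambda\to0$.
\end{proof}

The sign of $\alpha$ enters only through the next lemma.

\begin{lemma}
Let $\alpha>0$ and let $\Omega$ have order $q$. Form $\Omega'$ by keeping, in each column $j$, the entries in an interval of rows $f_j\le i\le g_j$, and setting the others to zero. There are weights $\Omega^\Lambda$ of order $q+2$ such that $E_t(Z,\Omega^\Lambda)\to E_t(Z,\Omega')$ as $\Lambda\to\infty$, for each $t$ and uniformly for $Z$ in compact sets.
\end{lemma}
\begin{proof}
Put $\Omega^\Lambda_{ij}=\{(WH)_{ij}+\Lambda^{i-g_j-1/2}+\Lambda^{f_j-i-1/2}\}^{-\alpha}$. The two added terms are positive matrices of rank one. We have $\Omega^\Lambda\to\Omega'$, which gives the upper bound on the limit. We also have $\Omega^\Lambda\ge(1-o(1))\Omega'$, which gives the lower bound. Since $\Omega^\Lambda\le\Omega$, the functions $E_t(\cdot,\Omega^\Lambda)^{1/2}$ share a Lipschitz constant, and uniformity follows.
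\end{proof}

\subsection{Doubling a plateau}
Call $(Z,\Omega)$ an {\it $(s,\eta)$-step} if $\rank Z\le s$, $E_0(Z,\Omega)=1$ and $E_{s-1}(Z,\Omega)\ge1-\eta$. Its order is that of $\Omega$. We multiply a step by Haar functions at many scales. At most scales, a fit must then spend at least half of its dimensions on cancelling local means. The proof uses the standard energy increment argument for martingales.

\begin{lemma}
Let $\alpha>0$. If there is an $(s,\eta)$-step of order $q$, then there is a $(2s,2\eta)$-step of order $q+2$.
\end{lemma}
\begin{proof}
Let $(Z,\Omega)$ be the given step, with columns $z_j\in\R^p$, and let $N$ be large. The new rows are the pairs $(y,i)$ with $y\in\{\pm1\}^N$, in lexicographic order. The new columns are the pairs $(J,j)$, where $J$ is a word in $\pm1$ of length $l\in\{0,\dots,N-1\}$. We identify a word with the set of all $y$ that begin with it. In row $(y,i)$ and column $(J,j)$ put
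\[
\Omega'=\Omega_{ij}\,1_{\{y\in J\}},\qquad Z^\circ=y_{l+1}Z_{ij},\qquad Z'=\zeta(y,J)Z_{ij},
\]
where
\[
\zeta(y,J)=N^{l+1}\Big(\sum_{u=1}^NN^{-u}y_u-\sum_{u=1}^lN^{-u}J_u\Big).
\]
The matrix $\zeta$ has rank at most two, so $\rank Z'\le2s$. For $y\in J$ we have $|\zeta(y,J)-y_{l+1}|\le1/(N-1)$. Also $E_0(Z^\circ,\Omega')=N2^N$. Hence $E_t(Z',\Omega')-E_t(Z^\circ,\Omega')=o(N2^N)$ for every $t$. Each $J$ gives an interval of rows, so Lemma 2 applies to $\Omega'$. After rescaling $Z'$, it therefore suffices to prove
\begin{equation}\label{eq:double}
\liminf_{N\to\infty}\frac{E_{2s-1}(Z^\circ,\Omega')}{N2^N}\ge E_{s-1}(Z,\Omega).
\end{equation}

Let $F$ be the column space of a matrix of rank at most $2s-1$, viewed as a space of functions from $\{\pm1\}^N$ to $\R^p$. For a word $J$ of length $l\le N$, let $F_J\subset L^2(J;\R^p)$ consist of the restrictions of these functions to $J$, which carries the uniform probability. For $l<N$ let $\sigma(y)=y_{l+1}$. Write $|x|_j^2=\sum_i\Omega_{ij}x_i^2$. The error of the matrix, divided by $N2^N$, is at least the expectation of
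\begin{equation}\label{eq:local}
\mathcal E_J=\sum_j\ \min_{g\in F_J}\ \mathbb E_{y\in J}\,|g(y)-\sigma(y)z_j|_j^2 ,
\end{equation}
where $l$ is uniform on $\{0,\dots,N-1\}$ and $J$ is a uniform word of length $l$.

Let $P$ be the orthogonal projection onto $F_J$. Regarding $x\in\R^p$ as a constant function, define
\[
A_Jx=Px,\qquad B_Jx=P(\sigma x),\qquad M_J=A_J^*A_J .
\]
Both $A_J$ and $B_J$ are contractions, so $0\preceq M_J\preceq I$. Let $J\pm$ be the two halves of $J$, and let $\tilde Ax$ equal $A_{J\pm}x$ on $J\pm$. This is the projection of $x$ onto $F_{J+}\oplus F_{J-}$, a space that contains $F_J$ and is invariant under multiplication by $\sigma$. Hence $A_J=P\tilde A$ and $B_J=P\sigma\tilde A$. Put $\Xi=\tilde A-A_J$ and $K=\tilde A^*\sigma\tilde A$. Then
\[
\tfrac12(M_{J+}+M_{J-})=\tilde A^*\tilde A=M_J+\Xi^*\Xi,\qquad\tfrac12(M_{J+}-M_{J-})=K,\qquad A_J^*B_J=K-\Xi^*\sigma\tilde A .
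\]
With $\delta_J=\|\Xi\|+\|K\|$, it follows that
\begin{equation}\label{eq:AB}
\|A_J^*B_J\|\le\delta_J,\qquad\|B_Jx\|\le\|\tilde Ax\|\le\|A_Jx\|+\delta_J|x| .
\end{equation}
The potential $\Psi(M)=\tr M+\tr M^2$ lies in $[0,2p]$ at every $M_J$, and
\[
\tfrac12\{\Psi(M_{J+})+\Psi(M_{J-})\}=\Psi(M_J+\Xi^*\Xi)+\tr K^2\ge\Psi(M_J)+\tfrac12\delta_J^2 .
\]
Averaging over words and summing over lengths gives $\mathbb E\,\delta_J^2\le4p/N$, whatever $F$ is.

Suppose (\ref{eq:AB}) holds with $\delta_J=0$. Then $A_J$ and $B_J$ have orthogonal ranges, and $\ker A_J\subset\ker B_J$. So $2\rank B_J\le2s-1$, that is, $\rank B_J\le s-1$. Now embed $F_J$ isometrically in $\R^{2s-1}$. Pairs of contractions from $\R^p$ to $\R^{2s-1}$ form a compact set. Therefore, for each $\rho>0$ there is $\delta=\delta(\rho,p,s)>0$ such that $\delta_J\le\delta$ places $B_J$ within $\rho$ of an operator of rank at most $s-1$.

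Fix such a $J$, and let $g_j$ attain the minimum in (\ref{eq:local}). It is a weighted orthogonal projection of $\sigma z_j$, and $|z_j|_j\le1$. Hence $\|g_j\|\le(\min\Omega_{ij})^{-1/2}$. Since $B_J^*g_j=\mathbb E_{y\in J}\,\sigma(y)g_j(y)$, Jensen's inequality gives
\[
\mathcal E_J\ge\sum_j|B_J^*g_j-z_j|_j^2 .
\]
The vectors $B_J^*g_j$ all lie within $O(\rho)$ of one subspace of dimension at most $s-1$. So $\mathcal E_J\ge E_{s-1}(Z,\Omega)-O(\rho)$, with constants that depend only on $(Z,\Omega)$. The probability that $\delta_J>\delta$ is at most $4p/(N\delta^2)$. Letting $N\to\infty$ and then $\rho\to0$ proves (\ref{eq:double}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
The $1\times1$ pair $Z=\Omega=1$ is a $(1,\eta')$-step of order one for every $\eta'>0$. By Lemma 3, there are $(2^m,\eta')$-steps of order $2m+1$ for every $\eta'>0$. Apply Lemma 1 to such a step, with $\eta'$ and the tolerance of that lemma sufficiently small.
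\end{proof}

\section{Prescribing the goodness-of-fit}
\begin{theorem}
Let $\alpha\in\R$ and $1=a_0>a_1>\dots>a_m=0$. There are a positive matrix $V$ and a rank $r$ such that $R^2_r<1$ and
\[
1-R^2_{r+t}=a_t\,(1-R^2_r)\qquad(0\le t\le m).
\]
If $\alpha>0$, a single rank $r\le4m$ serves for all such sequences. If $\alpha\le0$ and $m\ge2$, then $r$ cannot be bounded in terms of $\alpha$ and $m$.
\end{theorem}
\begin{proof}
The last claim follows from Theorem 1, which gives $1\le C_\alpha(r,r+m)(1-a_1)$.

Put $c_s^*=a_{s-1}-a_s$ and $\rho=\frac12\min_sc_s^*$, and let $\mathcal B=\{c\in\R^m:\|c-c^*\|_\infty\le\rho\}$. We construct $r$, $\lambda>0$ and a continuous family of positive matrices $V(c)$, $c\in\mathcal B$, with
\begin{equation}\label{eq:family}
e_{r+m}(V(c))=0,\qquad\Big|\lambda^{-1}e_{r+t}(V(c))-\sum_{s>t}c_s\Big|<\frac\rho2\quad(0\le t\le m).
\end{equation}
This suffices. Indeed, put $G_s(c)=\lambda^{-1}\{e_{r+s-1}(V(c))-e_{r+s}(V(c))\}$. The continuous map $c\mapsto c^*+c-G(c)$ sends $\mathcal B$ into itself. By Brouwer's theorem $G(c)=c^*$ for some $c$, and then $e_{r+t}(V(c))=\lambda a_t$ for all $t$. We treat the three signs of $\alpha$ separately.

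\medskip\noindent{\it The case $\alpha>0$.}
Let $L=2^u$ be the least power of two with $L\ge m$. Take an $(L,\eta)$-step $(Z,\Omega)$ of order $2u+1$. For $1\le s\le m$ let
\[
Z_s=\diag(Z,\ \Lambda I_{s-1},\ 0_{m-s}),
\]
and extend $\Omega$ to weights $\bar\Omega$ of this size by repeating a row and a column. For large $\Lambda$,
\begin{equation}\label{eq:steps}
E_{L-1+t}(Z_s,\bar\Omega)=0\quad(t\ge s),\qquad1-2\eta\le E_{L-1+t}(Z_s,\bar\Omega)\le1\quad(0\le t<s).
\end{equation}
The equality holds because $\rank Z_s\le L+s-1$. For the upper bound, fit only the block $\Lambda I_{s-1}$, whose rank is at most $L-1$. For the lower bound, let $T$ have rank at most $L+s-2$ and error at most $2$. Then $T-Z_s$ is bounded independently of $\Lambda$. Taking the Schur complement of the block $\Lambda I_{s-1}+O(1)$ shows that the leading block of $T$ is within $O(1/\Lambda)$ of a matrix of rank at most $L-1$. This proves (\ref{eq:steps}).

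Write $Z_s=A_sB_s$ with inner dimension $L+m-1$, and let $Z(c)$ have $(s,s')$ block $\sqrt{c_{s'}}A_sB_{s'}$. Its rank is at most $L+m-1$. Let $\Omega'$ have diagonal blocks $\bar\Omega$ and be zero elsewhere. Approximations of the diagonal blocks can be stacked in the same way, so
\[
E_t(Z(c),\Omega')=\sum_sc_sE_t(Z_s,\bar\Omega).
\]
Lemma 2 replaces $\Omega'$ by weights of order $q=2u+3$, with an arbitrarily small change in these errors. For small $\eta$, Lemma 1 then gives (\ref{eq:family}) with $r=q+L-1=2(u+1)+L$. Since $u+1\le m$ and $L\le2m$, we have $r\le4m$.

\medskip\noindent{\it The case $\alpha<0$.}
Take $Z(c)$ and the final positive weights $\Omega$ from the preceding construction, carried out for $\alpha=1$. Put $X_{ij}=\Omega_{ij}^{-1/\alpha}$. For small $\delta>0$, the matrices $W=I+\delta\mathbf1\mathbf1^T$ and $H=W^{-1}X$ are positive. So $\Omega$ has some finite order $q$ for the given $\alpha$, and Lemma 1 applies as before.

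\medskip\noindent{\it The case $\alpha=0$.}
Here the weights are constant, so we use non-negativity instead. The building block is the $4\times4$ matrix of rank three and non-negative rank four of Thomas (1974). Blocks of this kind are used to encode free variables by Shitov (2017).

Take $mN$ groups of five rows, indexed by $g=(s,x)$ with $1\le s\le m$ and $1\le x\le N$. Let $f_1,\dots,f_5$ be the unit vectors of a group, with a superscript $g$ when needed. Put $u_g=(1,x,\dots,x^{s-1},0,\dots,0)\in\R^m$. For fixed $s$, any $s$ of these vectors are linearly independent. The matrix $V(c)$ has the following columns:
\begin{itemize}
\item[(i)] $f_1+f_2+f_5$, $f_2+f_3+f_5$, $f_3+f_4+f_5$ and $f_4+f_1+f_5$, for each group;
\item[(ii)] $y_a=\sum_gu_{ga}(f_1^g+f_5^g)$, for $1\le a\le m$;
\item[(iii)] $\epsilon\sqrt{c_s}\,(f_2+f_5)$, for each group.
\end{itemize}
Let $r=4mN$ and $\lambda=\epsilon^2N/6$, and recall that $D$ is half the sum of squares.

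At rank $r+t$, let the columns of $W$ be $y_1,\dots,y_t$ together with, for each group,
\[
f_1,\ f_2+f_5,\ f_3,\ f_4+f_5\quad\text{if }s\le t,\qquad f_1+f_5,\ f_2,\ f_3+f_5,\ f_4\quad\text{if }s>t .
\]
This fits (i) and (ii) exactly, and also (iii) when $s\le t$. When $s>t$, the vector $\frac13(f_1+f_5)+f_2+\frac13(f_3+f_5)$ is at squared distance $\frac13$ from $f_2+f_5$. Hence $e_{r+t}\le\lambda\sum_{s>t}c_s$, and in particular $e_{r+m}=0$.

For the lower bound, let $\epsilon\to0$ along a sequence on which $c$ converges. Scale the columns of the optimal left factors to have sum one, and pass to a limit $W$ with $r+t$ columns. The coefficients used for (i) and (ii) are bounded, and those used for (iii) are $O(\epsilon)$. So the cone generated by $W$ contains (i) and (ii), and
\begin{equation}\label{eq:dist}
\liminf\frac{2e_{r+t}}{\epsilon^2}\ge\sum_{g=(s,x)}c_s\operatorname{dist}^2(f_2^g+f_5^g,\ \operatorname{span}W).
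\end{equation}
Call a column of $W$ {\it local} if it is supported in one group. Only local columns can be used for (i). For $b=1,\dots,4$, the $b$th vector in (i) uses a column whose $b$th coordinate is positive, and the supports force these four columns to be distinct. Every group thus has at least four local columns. Consequently at most $t$ groups have more than four, and the non-local columns span a space $F$ of dimension at most $t$.

If group $g$ has exactly four local columns, they are annihilated by a non-zero linear form $\psi_g$ in its five coordinates $\xi_1,\dots,\xi_5$. This form vanishes on (i), so it is a combination of $\phi_g=\xi_5-\xi_1-\xi_3$ and $\xi_5-\xi_2-\xi_4$. After scaling, either $\psi_g=\phi_g$, and we call $g$ {\it closed}, or $\psi_g(f_1^g+f_5^g)=1$, and we call $g$ {\it open}.

Write $y_a$ as $v_a\in F$ plus a combination of local columns. For open $g$ we have $u_{ga}=\psi_g(y_a)=\psi_g(v_a)$. So the vectors $u_g$ of the open groups span at most $t$ dimensions, and for each $s>t$ at most $t$ groups are open. It follows that all but at most $t+mt\le2m^2$ of the groups with $s>t$ are closed.

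The map with coordinates $\phi_g/\sqrt3$, for $g$ closed, is a contraction. It sends $\operatorname{span}W$ to a space of dimension at most $t$. It sends the vectors $f_2^g+f_5^g$, for $g$ closed, to orthogonal vectors of squared length $\frac13$. The squared lengths of their projections on that space sum to at most $t/3$. The right side of (\ref{eq:dist}) is therefore at least $\frac13(N\sum_{s>t}c_s-3m^2\max_sc_s)$.

Taking $N$ large and then $\epsilon$ small gives (\ref{eq:family}) for all $c\in\mathcal B$. Finally, multiply $V(c)$ on the left by $I+\delta\mathbf1\mathbf1^T$. This makes it positive and does not increase its non-negative rank. By continuity, (\ref{eq:family}) persists for small $\delta$.
\end{proof}

\section{Applications}
\subsection{Choosing the rank}
For $\alpha>0$, Theorem 2 shows that a flat stretch of the curve, even an exponentially long one, does not certify that the remaining error is noise. A certificate is still available when the gain is compared with the size of the data. The argument adapts the greedy mixture step of Li \& Barron (2000), and relies on the convexity and scaling of the dual divergence.

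\begin{theorem}
Let $\alpha\ge0$, $1\le r<k$ and $S=\sum_{ij}V_{ij}^{2-\alpha}$. Then
\[
(e_r-e_k)^2\le2k\,\{S+(\alpha-1)e_r\}\,(e_r-e_{r+1}).
\]
\end{theorem}
\begin{proof}
Let $X$ and $Y=Y_1+\dots+Y_k$ be optimal at ranks $r$ and $k$, where each $Y_a$ is non-negative of rank at most one. Put $G=e_r-e_k$ and $M=\sum X_{ij}^{2-\alpha}$. We have $M>0$, since a small positive constant matrix fits better than zero. The function $\theta\mapsto D(\theta X)$ has its minimum at $1$ and has second derivative $M\theta^{-\alpha}$. Hence $D(\theta X)\le e_r+M(\theta-1)^2/2$ for $\theta\ge1$. Summing the identity
\[
(2-\alpha)\{x\,d'(x\|v)-d(x\|v)\}=x^{2-\alpha}-v^{2-\alpha}
\]
over the entries, and using stationarity at $\theta=1$, gives $M=S+(\alpha-2)e_r$.

A convex function $f$ satisfies $\sum_a\{f(x+y_a)-f(x)\}\le f(x+\sum_ay_a)-f(x)$ for $y_a\ge0$. So, for $0\le\tau<1$,
\begin{align*}
k(e_{r+1}-e_r)&\le\sum_a\{D(X+\tau Y_a)-e_r\}\le D(X+\tau Y)-e_r\\
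&\le(1-\tau)D\Big(\frac X{1-\tau}\Big)+\tau e_k-e_r\le-\tau G+\frac{M\tau^2}{2(1-\tau)} .
\end{align*}
At $\tau=G/(G+M)$ the right side equals $-G^2/\{2(G+M)\}$. Finally, $G+M\le S+(\alpha-1)e_r$.
\end{proof}

The factor in braces is $\sum V_{ij}$ for the Poisson model and $np+e_r$ for the gamma model. A plateau as in Theorem 2 requires $e_r\le2k\eta\{S+(\alpha-1)e_r\}$. Thus very flat false elbows occur only when the fit is already close relative to $S$, as it is in our examples.

\subsection{The usual direction of divergence}
The proof of Lemma 1 used two properties of the divergence: the expansion (\ref{eq:quad}), and its increase as the fitted value moves away from the observed one. Both persist when the arguments are exchanged. They also confine near-optimal fits at ranks $q+t$ to a compact set of positive matrices, which gives the continuity needed in Theorem 3.

Theorem 2 and the existence statements of Theorem 3 therefore hold for NMF with the $\beta$-divergence $D(V\|WH)$ of F\'evotte \& Idier (2011), where $\beta=2-\alpha$. In particular, exponentially long plateaus occur for the $KL$ factorization of Lee \& Seung (2001) and for Itakura-Saito NMF.

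\section{Conclusions}
Although the dual divergence is convex in the fit for every $\alpha$, its $R^2$ curve obeys a data-independent inequality (\ref{eq:law}) at all ranks exactly when $\alpha\le0$. For $\alpha>0$, large entries carry little weight, and a few components can use this to hide structure of exponentially larger rank. For every $\alpha$, least squares included, the tail of the curve can take any strictly monotone shape.

Our examples are very large matrices, and we have not tried to minimize their size. We have not determined the best constant in Theorem 1. For $\alpha>0$ we leave open whether (\ref{eq:law}) holds at $r=1,2$, and whether plateaus of unbounded length can begin at one fixed rank.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}\small
\item Axiotis, K. \& Sviridenko, M. (2021). Local search algorithms for rank-constrained convex optimization. arXiv:2101.06262.
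\item Cattell, R. B. (1966). The scree test for the number of factors. {\it Multivariate Behavioral Research} 1, 245--276.
\item Das, A. \& Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. {\it Proceedings of ICML}.
\item Devarajan, K. (2019). Non-negative matrix factorization based on generalized dual divergence. arXiv:1905.07034.
\item Eckart, C. \& Young, G. (1936). The approximation of one matrix by another of lower rank. {\it Psychometrika} 1, 211--218.
\item F\'evotte, C. \& Idier, J. (2011). Algorithms for nonnegative matrix factorization with the $\beta$-divergence. {\it Neural Computation} 23, 2421--2456.
\item Graver, J. E. (1975). On the foundations of linear and integer linear programming I. {\it Mathematical Programming} 9, 207--226.
\item Greenbaum, A., Pt\'ak, V. \& Strako\v s, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. {\it SIAM Journal on Matrix Analysis and Applications} 17, 465--469.
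\item Khanna, R., Elenberg, E. R., Dimakis, A. G. \& Negahban, S. (2017). On approximation guarantees for greedy low rank optimization. arXiv:1703.02721.
\item Lee, D. D. \& Seung, H. S. (2001). Algorithms for non-negative matrix factorization. {\it Advances in Neural Information Processing Systems} 13.
\item Li, J. Q. \& Barron, A. R. (2000). Mixture density estimation. {\it Advances in Neural Information Processing Systems} 12.
\item Perry, P. O. (2009). Cross-validation for unsupervised learning. arXiv:0909.3052.
\item Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In {\it Combinatorial Mathematics and its Applications}, University of North Carolina Press.
\item Shalev-Shwartz, S., Gonen, A. \& Shamir, O. (2011). Large-scale convex minimization with a low-rank constraint. arXiv:1106.1622.
\item Shitov, Y. (2017). The nonnegative rank of a matrix: hard problems, easy solutions. {\it SIAM Review} 59; arXiv:1605.04000.
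\item Srebro, N. \& Jaakkola, T. (2003). Weighted low-rank approximations. {\it Proceedings of ICML}.
\item Thomas, L. B. (1974). Solution to Problem 73-14, Rank factorization of nonnegative matrices. {\it SIAM Review} 16, 393--394.
\item Tunnell, M. A., DeBruine, Z. J. \& Carrier, E. (2024). Rank suggestion in non-negative matrix factorization: residual sensitivity to initial conditions (RSIC). arXiv:2410.14838.
\end{list}
\end{document}
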